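# The Largest Safe Noise Gain of Adaptation Algorithms With Time-Invariant Gains on a Tapped Delay Line

Claude

*Autonomous unpublished manuscript*

**Abstract**—An adaptation algorithm with time-invariant gains consists of a time-invariant learning filter and a random outer feedback loop. We ask what the learning filter alone can certify about mean-square stability when the regressor is a delay line with $M$ taps. The input symbols are independent, identically distributed, symmetric and sub-Gaussian, with nonnegative mixed moments, as for BPSK, QPSK and Gaussian data. Regressor vectors are not assumed independent. The answer depends on the latency $d$ of the filter. If $d<M/2$, stability of a diagonal learning filter is not necessary, and no positive bound on the noise gain of a stable scalar filter is sufficient. For circular inputs and $d\ge M/2$, both conclusions reverse. Among scalar filters of bounded peak gain, the largest noise gain that guarantees stability has order $\min(d,M)/M^2$, whereas the existing approximate theory gives order $1/M$. For fixed $d$ it is asymptotic to $1/(V_dM^2)$, where $V_d$ is given by an entropy formula.

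**Index Terms**—Adaptive filtering, large deviations, mean-square stability, tapped delay line, tracking.

## I. INTRODUCTION

Consider tracking the $M\ge2$ coefficients $h_t$ of the finite impulse response (FIR) model

$$y_t=\varphi_t^*h_t+v_t,\qquad \varphi_t=(u_t,\dots,u_{t-M+1})^T,\tag{1}$$

where $u_t$ is a known white input of unit variance and $v_t$ is noise. An algorithm with time-invariant gains forms the one-step prediction

$$\hat h_t=F(q^{-1})\,\varphi_t(y_t-\varphi_t^*\hat h_t),\tag{2}$$

with $F$ a strictly causal filter in the backward shift $q^{-1}$. The choice $F=\mu q^{-1}/(1-q^{-1})$ gives LMS. Higher order choices give the Wiener designs of [2].

Ahlén, Lindbom and Sternad [1] split the feedback in (2) into two loops. The inner loop is the *learning filter* $L=(I+F)^{-1}F$. The outer loop passes through $Z_t=\varphi_t\varphi_t^*-I$. They state two conditions on the inner loop alone. First, $L$ must be stable [1, Sec. II-B]. Second, for circular inputs and a stable scalar filter $L=\sum_k\ell_kq^{-k}$, mean-square stability is decided by the *noise gain* $\|L\|_2^2=\sum_k|\ell_k|^2$, through

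$$(M+\kappa-2)\|L\|_2^2<1,\qquad \kappa=E|u_t|^4\tag{3}$$

[1, Thm. 3]. The test (3) rests on two approximations. These are exact for two taps and constant modulus data, and accurate in the simulations of [1] with more taps.

This raises a worst-case question. *Is a stable learning filter really necessary, and how small must its noise gain be to guarantee stability, whatever its shape?*

We answer both parts for the inputs of Assumption 1 below. The results involve the latency $d$, the first lag at which $L$ responds. Ordinary algorithms have $d=1$, and pipelining or delayed decisions increase it.

- For $d<M/2$, the outer loop can stabilize an unstable diagonal learning filter. It can also destabilize a stable scalar one of arbitrarily small noise gain. For circular inputs, neither is possible when $d\ge M/2$ (Theorem 1).
- For scalar filters of bounded peak gain, the safe noise gain has order $\min(d,M)/M^2$. A test that is valid for all $M$ is given (Theorem 2).
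- For the same filters and fixed $d$, the asymptotic constant is determined exactly (Theorem 3).

Rigorous delay-line analyses have mostly concerned LMS. Florian and Feuer [3] treated two taps and found a smaller convergence region than independence theory predicts. Douglas and Pan [4] generate exact moment recursions for a given short filter. Butterweck's theory of long filters [5] is approximate. General results for dependent regressors [6], [7] give sufficient conditions for small step sizes.

For arbitrary linear filters, a test like (3) is exact when the multiplicative noise is temporally independent [8], [9]. Bamieh and Filo [9] point out that the $H_2$ norm does not suffice in general. The extension in [10] treats a special form of correlated noise. We know of no earlier determination of the worst-case margin on a delay line.

Several ideas used here are classical. Stabilization by noise is known in other settings [11]. The entropy inequalities and the change of measure come from large deviations theory [12]. Absorbing the mean of a random operator into the nominal system is the Dyson resummation of random media theory, and comparison of coefficients is the Hardy–Littlewood majorant principle.

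Section II fixes the setting. Section III separates the lags at which regressors overlap from the remaining lags. Section IV presents the theorems and evaluates them for QPSK.

## II. PRELIMINARIES

*Notation:* Filters may have complex coefficients and are identified with their series in $z^{-1}$. Learning filters are rational, and *stable* means that all poles lie in $|z|<1$. The norms $\|T\|_2$ and $\|T\|_\infty$ are the root mean square and the supremum of the operator norm $\|T(e^{\mathrm i\omega})\|$, and are infinite unless $T$ belongs to the corresponding Hardy space. We call $\|T\|_\infty$ the peak gain. For scalar $G=\sum g_kq^{-k}$, put

$$\|G\|_1=\sum_k|g_k|,\qquad [G]^2=\sup_{K\ge1}\frac1K\sum_{k\le K}|g_k|^2 .$$

Signals in the loop vanish for $t<0$, and $|||x|||^2=\sum_tE\|x_t\|^2$. Taps are numbered $0,\dots,M-1$, with unit vectors $e_i$. Unless stated otherwise, $C$ denotes constants that depend only on the input law.

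### A. Basic Assumptions

**Assumption 1:** The symbols $u_t$ are independent copies of a variable $u$ that has the same law as $-u$, with $E|u|^2=1$. For some $\sigma$ and all integers $j,k\ge0$,

$$E|u|^{2k}\le\sigma^{2k}(2k-1)!!,\qquad E\,u^j\bar u^k\ge0 .$$

This assumption is in force throughout. The input is called *circular* if $Eu^2=0$.

*Remark 1:* Assumption 1 covers every symmetric real sub-Gaussian law and every rotation-invariant sub-Gaussian law. It also covers PSK of even order, since a constant phase rotation does not change $Z_t$.

### B. Learning Filter and Stability

By (1) and (2), the error $x_t=h_t-\hat h_t$ obeys

$$x=a-L(Zx+b),\tag{4}$$

with $a=h$ and $b=h+\varphi v$. The algorithm is *mean-square (MS) stable* if $|||x|||$ and $|||Zx|||$ are finite for all deterministic, finitely supported $a$ and $b$. This is internal stability of the loop, and it is meaningful for unstable $L$ as well.

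A filter has latency at least $d$ if its coefficients vanish at lags $k<d$. For $1\le B\le\infty$, define the *safe noise gain*

$$\gamma_B(M,d)=\inf\|L\|_2^2 .$$

The infimum is over stable scalar $L$ with latency at least $d$ and $\|L\|_\infty\le B$ for which the algorithm is not MS stable.

### C. Atypical Input Correlations

For an interval $W$ of integers, let $r_k(W)=\sum_{s,\,s-k\in W}\bar u_su_{s-k}$. Let $Q$ be any law for $(u_1,\dots,u_N)$ with finite relative entropy $D(Q)$ with respect to the true law. Put

$$\beta(Q)=\frac{D(Q)}N,\qquad \rho_k(Q)=\frac1N E_Q\,r_k(\{1,\dots,N\}).$$

Informally, the input imitates the correlations $\rho_k$ for $t$ steps with probability about $e^{-\beta t}$. Taking suprema over all $N$ and $Q$, define

$$V_d=\sup\sum_{k\ge d}|\rho_k|^2e^{-k\beta},\qquad \Theta(G)=\sup\sum_{k\ge1}|g_k\rho_k|e^{-k\beta/2}.\tag{5}$$

**Lemma 1:** We have $0<V_d<\infty$ and $\Theta(G)\le C[G]$. If $G$ has latency at least $d$, then $\Theta(G)\le\sqrt{V_d}\,\|G\|_2$.

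**Lemma 2:** Let $G$ be a strictly causal FIR filter, let $N,p\ge1$ be integers, and let $\vartheta>0$ satisfy $\vartheta\ge N\Theta(G)$. There is $\lambda\ge0$ such that, for every interval $W$ with $|W|\le N$,

$$e^{2\lambda N}\,E\Big|\sum_k|g_k|e^{-\lambda k}r_k(W)\Big|^{2p}\le e(2p+1)\vartheta^{2p}.$$

*Proof:* See Appendix A for both lemmas.

## III. SEPARATING THE OVERLAPPING LAGS

Let $G$ be a scalar FIR filter with lags $1\le k<2M$. Let $H$ be a matrix filter of latency at least $2M$, and suppose that

$$L=(GI+H)/(1+G).\tag{6}$$

Every scalar $L$ has this form. Take $G$ to be the part of $F=L/(1-L)$ at lags below $2M$, so that $H=(1+G)L-G=(1-L)(F-G)$.

Write $\Pi_t=\varphi_t\varphi_t^*$. Multiplying (4) by $1+G$ gives

$$x=w-G\Pi x,\qquad w=w^0-H(Zx+b),\qquad w^0=(1+G)a-Gb.\tag{7}$$

The signal $w$ is *delayed*, meaning that $w_t$ depends only on the symbols $u_s$ with $s\le t-2M$. The first equation gives $\Pi x=\mathcal Aw$, where

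$$\mathcal A=\sum_{n\ge0}(-1)^n\mathcal A_n,\qquad \mathcal A_n=\Pi(G\Pi)^n .$$

At each time this sum is finite. Let $\bar{\mathcal A}$ be the time-invariant filter whose kernel is the expected kernel of $\mathcal A$, and put

$$\tilde{\mathcal A}=\mathcal A-\bar{\mathcal A},\qquad \Sigma=(1+G)\bar{\mathcal A}-I .$$

The $(t,s)$ entry of the kernel involves only symbols after time $s-M$. Hence $E\tilde{\mathcal A}w=0$ for delayed $w$. By (7),

$$Zx=\Sigma w+(1+G)\tilde{\mathcal A}w,\tag{8}$$

$$(I+H\Sigma)w=w^0-Hb-H(1+G)\tilde{\mathcal A}w.\tag{9}$$

Thus $\Sigma$ is the systematic part of the outer feedback. It would vanish for independent regressors.

**Lemma 3:** Fix $0<\vartheta<1$. There are $C_1$ and $\eta_0\in(0,1/2]$, depending only on $\vartheta$ and the input law, such that the following holds when $M\Theta(G)\le\vartheta$ and $\eta:=\sqrt M\|G\|_2\le\eta_0$.

1. $\Sigma(z)$ is analytic in $|z|>1$, and continuous and bounded in $|z|\ge1$. Moreover $\|\Sigma\|_\infty\to0$ as $\eta\to0$, uniformly in $M$ and $G$.
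2. For every delayed signal $w$ and causal matrix filter $T$,
$$|||T\tilde{\mathcal A}w|||^2\le C_1M\|T\|_2^2\,|||w|||^2 .$$
3. The algorithm with learning filter (6) is MS stable if $T=(I+H\Sigma)^{-1}H$ satisfies $4C_1M\|T\|_2^2<1$.

*Proof:* See Appendix B.

For scalar $L$ with $2M\|L\|_2^2<1$, let $L^0$ be the part of $L$ at lags below $2M$. Then $\|L^0\|_1\le\sqrt{2M}\|L\|_2$, and $G$ is a truncation of $L^0/(1-L^0)$. Young's inequality, applied to the first $K$ lags for each $K$, gives

$$\|G\|_2\le\frac{\|L\|_2}{1-\sqrt{2M}\|L\|_2},\qquad [G]\le\frac{[L]}{1-\sqrt{2M}\|L\|_2}.\tag{10}$$

**Lemma 4:** Fix $0<\vartheta<1$ and $B<\infty$. There is $\delta>0$, independent of $M$, such that a stable scalar $L$ gives an MS stable algorithm whenever

$$M\|L\|_2^2\le\delta,\qquad M\Theta(G)\le\vartheta,$$

and either $\|L\|_\infty\le B$ or $\Sigma=0$.

*Proof:* For small $\delta$, (10) gives $\eta\le2\sqrt\delta$, $\|G\|_1\le1$ and $\|H\|_2\le4\|L\|_2$. If $\|L\|_\infty\le B$, then $\|H\|_\infty\le2B+1$. In either case, part 1 of Lemma 3 gives $\|H\Sigma\|_\infty\le1/2$ for small $\delta$. Hence $\|T\|_2\le8\|L\|_2$, and part 3 applies. ∎

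## IV. STABILITY RESULTS

### A. What the Inner Loop Decides

**Theorem 1:** Under Assumption 1, the following holds.

(a) Let the input be circular and $2d\ge M$. A diagonal learning filter of latency at least $d$ must be stable for the algorithm to be MS stable. Also $\gamma_\infty(M,d)\ge c/M$, where $c>0$ depends only on the input law.

(b) Let $2d<M$. There is an MS stable algorithm whose learning filter is diagonal, has latency $d$, and has a pole outside the unit circle. Also $\gamma_\infty(M,d)=0$.

*Proof:* See Appendix C.

For circular inputs and $d=1$, the dividing line lies between two and three taps. In particular, the necessity statement of [1, Sec. II-B], read as a statement about MS stability, fails for three taps and white QPSK data.

*Remark 2:* For scalar filters, stability of $L$ is necessary for every $M$ and $d$. Since $x_t$ is independent of $u_t$, coordinate $0$ of $Z_tx_t$ has zero mean. Coordinate $0$ of $Ex$ therefore equals that of $a-Lb$, which must be square summable. The example in part (b) places its unstable pole on a single tap.

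### B. The Safe Noise Gain

The filters that prove $\gamma_\infty=0$ have tall, narrow resonances. Bounding the peak gain restores a positive margin.

**Theorem 2:** Under Assumption 1, let $1\le B<\infty$. There is $c>0$, depending only on $B$ and the input law, such that a stable scalar $L$ with $\|L\|_\infty\le B$ gives an MS stable algorithm whenever

$$\sum_{k\le K}|\ell_k|^2\le c\,\frac{\min(K,M)}{M^2}\quad\text{for all }K\ge1.\tag{11}$$

The bound has the best possible order at every $K$: with an absolute constant $C_2$, for all $M\ge2$ and $d\ge1$,

$$c\,\frac{\min(d,M)}{M^2}\le\gamma_B(M,d)\le C_2\,\frac{\min(d,M)}{M^2}.\tag{12}$$

*Proof:* See Appendix D.

For $K\ge M$, condition (11) has the order of (3). For $K<M$, it limits how early the filter may spend its noise gain.

**Theorem 3:** Under Assumption 1, for fixed $d\ge1$ and $1\le B<\infty$,

$$\lim_{M\to\infty}M^2\gamma_B(M,d)=\frac1{V_d},$$

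with $V_d$ given by (5).

*Proof:* See Appendix E.

The limit does not depend on $B$. Theorems 2 and 3 together show that $V_d$ has order $1/d$.

### C. Illustration for QPSK

Let $u$ be uniform on the fourth roots of unity. Then (3) reads $\|L\|_2^2<1/(M-1)$.

*Example 1:* Take $L=\ell q^{-1}$, so that the free response obeys $x_{t+1}=-\ell Z_tx_t$. Start from the all-ones vector. With probability at least $4^{-t-M}$, all symbols involved up to time $t$ equal $1$. The error is then multiplied by $-\ell(M-1)$ at each step. So the algorithm is not MS stable if $|\ell|^2\ge4/(M-1)^2$. Such filters can pass (3) as soon as $M\ge6$.

*Example 2:* For $d=1$ and $1\le B<\infty$,

$$1\le\lim_{M\to\infty}M^2\gamma_B(M,1)\le\tfrac94 .$$

For the lower bound, fix $k\ge1$. The products $\bar u_su_{s-k}$ are independent QPSK symbols, and $Ee^{\operatorname{Re}(cu)}\le e^{|c|^2/4}$. The entropy inequality (A.3) then gives $|\rho_k|^2\le\beta$. Hence $V_1\le\sup_\beta\beta/(e^\beta-1)=1$.

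For the upper bound, let $Q$ make the ratios $u_s/u_{s-1}$ independent. After a $45^\circ$ rotation, let their real and imaginary parts have independent signs of mean $5/6$. As $N\to\infty$,

$$|\rho_k|\to(5/6)^k,\qquad \beta\to\tfrac{11}6\log\tfrac{11}6-\tfrac16\log6=0.8126\ldots$$

Summing the geometric series in (5) gives $V_1>0.445>4/9$.

## V. CONCLUDING REMARKS

Two distinct mechanisms limit what the inner loop can certify. The mean feedback $\Sigma$ moves lightly damped poles in either direction, and for circular inputs it vanishes at latency $M/2$ or more. Rare stretches of correlated input reduce the safe noise gain by a factor of order $M/d$ when $d\le M$. Such stretches are unlikely to appear in a simulation, so the results do not conflict with the numerical agreement reported in [1].

The margins obtained here are worst-case margins for scalar filters and white inputs. The constants in (12) have not been optimized, and the exact constant is proved only for fixed latency. Colored inputs and almost sure stability margins are not treated.

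## APPENDIX A
## PROOFS OF LEMMAS 1 AND 2

For polynomials in the formal variables $u_s,\bar u_s$, write $f\ll f'$ if the modulus of each coefficient of $f$ is at most the corresponding coefficient of $f'$. Every monomial has nonnegative expectation, so for integers $p\ge1$,

$$f\ll f'\ \Longrightarrow\ E|f|^{2p}\le E|f'|^{2p}.\tag{A.1}$$

By Assumption 1, the right side does not decrease if $u_s$ and $\bar u_s$ are both replaced by $\sigma\xi_s$, with $\xi_s$ independent standard real Gaussians. Gaussian polynomials of degree at most two satisfy $\|f\|_{L^r}\le(r-1)\|f\|_{L^2}$ for $r\ge2$ [13, Thm. 5.10]. Therefore

$$\Big\|\sum_s c_su_s\Big\|_{L^{2p}}\le2p\sigma\|c\|_2,\qquad \Big\|\sum_{k\ge1}c_kr_k(W)\Big\|_{L^{2p}}\le2p\sigma^2|W|^{1/2}\|c\|_2.\tag{A.2}$$

We also use the entropy inequality [12]

$$E_Qf\le D(Q)+\log Ee^f.\tag{A.3}$$

*Proof of Lemma 1:* Let $|W|=N$ and $\|c\|_1\le1/(4\sigma^2)$. Comparing power series term by term bounds $E\exp(\operatorname{Re}\sum_{k\ge1}c_kr_k)$ by $E\exp(\sigma^2\xi^TA\xi)$, where $A$ has entries $|c_k|/2$ on the diagonals $\pm k$.

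This matrix has zero trace, norm at most $\|c\|_1$, and squared Frobenius norm at most $N\|c\|_2^2/2$. Since $-\log(1-x)\le x+x^2$ for $|x|\le1/2$, the expectation is at most $\exp(\sigma^4N\|c\|_2^2)$. By (A.3),

$$\operatorname{Re}\sum_kc_k\rho_k\le\beta+\sigma^4\|c\|_2^2 .$$

If $\beta=0$, then $\rho_k=0$ for all $k\ge1$. Otherwise, choose $c$ proportional to $(\bar\rho_k)_{1\le k\le K}$, with $\|c\|_2=\min(\beta,1/K)^{1/2}/(4\sigma^2)$. This gives

$$\sum_{1\le k\le K}|\rho_k|^2\le C(\beta+K\beta^2).$$

Writing the exponential weights as integrals, we obtain

$$\sum_{k\ge1}|\rho_k|^2e^{-k\beta}\le C\int_1^\infty\beta e^{-x\beta}(\beta+x\beta^2)\,dx\le C',$$

$$\sum_{k\ge1}|g_k\rho_k|e^{-k\beta/2}\le C[G]\int_0^\infty\frac\beta2e^{-x\beta/2}\sqrt{x\beta+x^2\beta^2}\,dx\le C'[G].$$

Conditioning on $\operatorname{Re}\bar u_{d+1}u_1>0$ shows that $V_d>0$. The last claim is the Cauchy–Schwarz inequality. ∎

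*Proof of Lemma 2:* By (A.1) and stationarity, assume $W=\{1,\dots,N\}$. Let $X_\lambda$ be the sum in the statement. Put $Y_\lambda=\operatorname{Re}X_\lambda$, $m=2p+1$, and

$$f_\lambda=(Y_\lambda+\vartheta/m)_+^{\,m}.$$

All mixed moments of $X_\lambda$ and $\bar X_\lambda$ are nonnegative. Binomial expansion and $\binom{2p}p\ge4^p/m$ thus give

$$E|X_\lambda|^{2p}\le m\,EY_\lambda^{2p},\qquad Ef_\lambda\ge E(Y_\lambda+\vartheta/m)^m\ge\vartheta\,EY_\lambda^{2p}.$$

The same expansion shows that $Ef_\lambda>0$.

Let $Q_\lambda$ have density $f_\lambda/Ef_\lambda$. Its relative entropy is nonnegative, continuous in $\lambda$, and tends to zero as $\lambda\to\infty$. Hence some $\lambda\ge0$ satisfies $D(Q_\lambda)=2\lambda N$.

For this value $\lambda=\beta(Q_\lambda)/2$, so (5) gives $E_{Q_\lambda}Y_\lambda\le N\Theta(G)\le\vartheta$. By Jensen's inequality,

$$2\lambda N+\log Ef_\lambda=E_{Q_\lambda}\log f_\lambda\le m\log(\vartheta+\vartheta/m)\le1+m\log\vartheta .$$

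Combining the last two displays proves the lemma. ∎

## APPENDIX B
## PROOF OF LEMMA 3

Put $\vartheta_1=(1+\vartheta)/2$, and fix an integer $J$ with $(1+2/J)\vartheta<\vartheta_1$. In this appendix, constants may also depend on $\vartheta$. Set

$$\Delta=\lceil M/J\rceil,\qquad p=J+2,\qquad N=p\Delta .$$

We have $N\le(1+2/J)M+p$ and $\Theta(G)\le\sqrt{V_1}\,\eta$. Hence $N\Theta(G)\le\vartheta_1$ for small $\eta$.

Divide time into cells $(\nu\Delta,(\nu+1)\Delta]$. Let $W_\nu$ be the union of cells $\nu-J,\dots,\nu$, and $W'_\nu$ the union of cells $\nu-3J,\dots,\nu$.

*Step 1: One cell.* We construct numbers $\alpha_n\ge0$ with

$$\alpha_0\le C,\qquad \sum_{n\ge1}\vartheta_1^{-n/2}\alpha_n\to0\quad\text{as }\eta\to0,\tag{B.1}$$

uniformly in $M$ and $G$. They will satisfy, for all $\omega$ and all deterministic $w$ supported on one cell,

$$E\Big\|\sum_te^{-\mathrm i\omega t}(\mathcal A_nw)_t\Big\|^2\le M\alpha_n^2\sum_t\|w_t\|^2.\tag{B.2}$$

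The vector on the left is a sum over paths $t_0<\dots<t_n$ of

$$e^{-\mathrm i\omega t_n}\,\varphi_{t_n}\Big(\prod_{l=1}^n g_{t_l-t_{l-1}}\varphi_{t_l}^*\varphi_{t_{l-1}}\Big)\varphi_{t_0}^*w_{t_0}.$$

Group the paths by the cells $\nu_0<\dots<\nu_j$ that they visit, and by the numbers $m_i\ge0$ of steps taken inside cell $\nu_i$. Then $n=j+\sum m_i$, the cell $\nu_0$ is fixed, and $\nu_i-\nu_{i-1}\le2J$. Fix one group.

A step of length $k$ inside cell $\nu$ has $\varphi_t^*\varphi_{t-k}\ll r_k(W_\nu)$. A step entering that cell has $\varphi_t^*\varphi_{t-k}\ll r_k(W'_\nu)$. For numbers $\lambda_i\ge0$ to be chosen, define

$$X_i(\theta)=\sum_k|g_k|e^{-\lambda_ik}r_k(W_{\nu_i})e^{-\mathrm ik\theta},\qquad S_i(\theta)=\sum_k|g_k|r_k(W'_{\nu_i})e^{-\mathrm ik\theta},$$

$$\Psi(\theta)=\sum_t\varphi_t^*|w_t|e^{-\mathrm it\theta},\qquad U(\theta)=\sum_{s\in W_{\nu_j}}u_se^{\mathrm is\theta},$$

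where $|w_t|$ is taken entrywise. Let $(f_t)$ be the sequence with Fourier transform

$$\hat f=\Psi\prod_{i=1}^jS_i\prod_{i=0}^je^{\lambda_i\Delta}X_i^{m_i}.$$

The steps inside one cell have total length below $\Delta$, so $e^{\lambda_i\Delta}$ compensates for their weights $e^{-\lambda_ik}$. Consequently, coordinate $l$ of the group's sum is

$$\ll\sum_{t:\ t-l\in W_{\nu_j}}u_{t-l}f_t .$$

Apply (A.1), sum over all $l\in\mathbb Z$, and use Parseval's identity. The mean squared norm of the group's sum is at most

$$\int_{-\pi}^{\pi}E|U(\theta)\hat f(\theta)|^2\,\frac{d\theta}{2\pi}.\tag{B.3}$$

Factors $X_i$ whose cell indices agree modulo $J+1$ are independent. At fixed $\theta$, apply Hölder's inequality with exponent $p$ to these $J+1$ classes and to the single remaining product $|U\Psi\prod S_i|^2$. For $m=m_i\ge1$, choose $\lambda_i$ either by Lemma 2, or equal to zero and use (A.2). Since $X_i(\theta)\ll X_i(0)$, the better of the two choices gives

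$$\big\|e^{2\lambda_i\Delta}|X_i(\theta)|^{2m}\big\|_{L^p}\le\pi_m^2,\qquad \pi_m=\min\{3\sqrt m\,\vartheta_1^m,\ (Cm\eta)^m\}.$$

For $m_i=0$, take $\lambda_i=0$ and $\pi_0=1$.

Split the remaining product, again by Hölder's inequality, into $U$, $\Psi$, and the $3J+1$ classes of independent factors $S_i$. Only moments of an order fixed by $J$ occur. By (A.2), $U$ contributes at most $CM$, each $S_i$ at most $C\eta^2$, and $\Psi$ at most $CE|\Psi(\theta)|^2$. The mean of $E|\Psi(\theta)|^2$ over $\theta$ is $\sum_t\|w_t\|^2$. Thus (B.3) is at most

$$CM(C\eta)^{2j}\prod_i\pi_{m_i}^2\sum_t\|w_t\|^2 .$$

Summing over groups with Minkowski's inequality proves (B.2), with

$$\sum_n\alpha_n\zeta^n=\frac{C\pi(\zeta)}{1-C\eta\zeta\pi(\zeta)},\qquad \pi(\zeta)=\sum_m\pi_m\zeta^m .$$

At $\zeta=\vartheta_1^{-1/2}$, dominated convergence gives $\pi(\zeta)\to1$ as $\eta\to0$. This proves (B.1).

*Step 2: The mean.* In (B.2), take $w_t=e^{\mathrm i\omega t}w'$ on one cell, for a fixed vector $w'$. The vector on the left then has mean $\Delta\bar{\mathcal A}_n(e^{\mathrm i\omega})w'$. Hence $\|\bar{\mathcal A}_n\|_\infty\le\sqrt J\,\alpha_n$.

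Each $\bar{\mathcal A}_n$ is an FIR filter, $\bar{\mathcal A}_0=I$, and $\|G\|_1\le\sqrt2\,\eta$. Part 1 follows from (B.1).

*Step 3: The fluctuation.* Let $w$ be delayed and finitely supported, and let $w^\nu$ be its restriction to cell $\nu$. Put

$$\Xi_{n,\nu}=\sum_te^{-\mathrm i\omega t}\big((\mathcal A_n-\bar{\mathcal A}_n)w^\nu\big)_t .$$

The signal $w^\nu$ is determined by the symbols up to time $\nu\Delta-M$, while the kernel acting on it uses only later symbols. So $\Xi_{n,\nu}$ has zero conditional mean given the former. By (B.2),

$$E\|\Xi_{n,\nu}\|^2\le M\alpha_n^2|||w^\nu|||^2 .$$

Moreover, $\Xi_{n,\nu}$ is determined by the symbols up to time $(\nu+1)\Delta+2Mn$. Terms with $|\nu-\nu'|>(2n+1)J$ are therefore orthogonal. Splitting the cells into residue classes gives

$$E\Big\|\sum_\nu\Xi_{n,\nu}\Big\|^2\le\big((2n+1)J+1\big)M\alpha_n^2|||w|||^2 .$$

Multiply by $\|T(e^{\mathrm i\omega})\|^2$ and integrate over $\omega$. Taking square roots and summing over $n$ with (B.1) proves part 2. Causality extends it to infinitely supported $w$.

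*Step 4: Stability.* Equation (9) is equivalent to

$$w=w^0-T(\Sigma w^0+b)-T(1+G)\tilde{\mathcal A}w .$$

The first two terms are deterministic and have finite energy. By part 2 and $\|G\|_1\le1$, the last operator is a strict contraction on delayed signals. Applying this to truncations of $w$ at finite times gives $|||w|||<\infty$.

Parts 1 and 2 now give $|||\mathcal Aw|||<\infty$. By (7) and (8), $x$ and $Zx$ have finite energy. ∎

## APPENDIX C
## PROOF OF THEOREM 1

*Part (a):* Iterate (4) with diagonal $L$. Each coordinate of $Zx$ becomes a finite linear combination of products

$$\prod_{l=1}^n(Z_{t_l})_{i_{l-1}i_l},\qquad (Z_t)_{ij}=u_{t-i}\bar u_{t-j}-\delta_{ij},\qquad t_l-t_{l+1}\ge d .$$

Consider the symbol $u_s$ with $s=t_1-i_1$. Since $t_1-t_3\ge M$, it occurs in at most the first two factors. The first contains it as $\bar u_s$ or as $|u_s|^2-1$. The second can contain it only as the single factor $\bar u_s$, because $t_2-i_1\ne s$.

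The product is thus a variable independent of $u_s$ times one of

$$\bar u_s,\qquad \bar u_s^2,\qquad |u_s|^2-1,\qquad (|u_s|^2-1)\bar u_s .$$

All four have zero mean. Hence $EZx=0$ and $Ex=a-Lb$. MS stability then forces the impulse response of $L$ to be square summable, so $L$ is stable.

Now let $L$ be scalar. Apply the identity $EZx=0$ to the filter $G/(1+G)$, which also has latency at least $d$, with $a=b$ an impulse. Then $w=a$, and (8) shows that $\Sigma=0$. By Lemma 1,

$$M\Theta(G)\le CM\|G\|_2/\sqrt d\le C\sqrt{2M}\,\|G\|_2 .$$

Together with (10) and Lemma 4, this gives $\gamma_\infty\ge c/M$.

*Part (b):* Take $G=gq^{-d}$ with $g>0$ small enough for Lemma 3. Then $\Sigma(z)=S(gz^{-d})$, where

$$S(\zeta)=(1+\zeta)\sum_{n\ge0}(-\zeta)^nA_n-I,\qquad A_n=E[\Pi_{nd}\cdots\Pi_d\Pi_0].$$

This series converges near zero by Lemma 3. If $\operatorname{tr}S$ vanished identically, then $\operatorname{tr}A_n=M$ for every $n$. However,

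$$\operatorname{tr}A_2=\sum_{i,j,k=0}^{M-1}E\big[\bar u_{2d-i}u_{d-i}\,\bar u_{d-j}u_{-j}\,\bar u_{-k}u_{2d-k}\big].$$

All terms are nonnegative. The $M$ terms with $i=j=k$ equal one, and so do the $M-2d$ terms with $i=j+2d$, $k=j+d$. Thus $\operatorname{tr}A_2>M$. It follows that $\operatorname{tr}\Sigma(1)\ne0$ for all sufficiently small $g>0$. Fix such a $g$.

*An unstable filter in a stable algorithm.* Choose $j$ with $\Sigma_{jj}(1)\ne0$, and let $\tau=2/\Sigma_{jj}(1)$. In (6), take

$$H=\frac{\tau\epsilon z^{-2M}}{z-1-\epsilon}\,e_je_j^* .$$

Then $L$ is diagonal and has a pole at $1+\epsilon$. The filter in part 3 of Lemma 3 is

$$T=\frac{\tau\epsilon z^{-2M}}{z-1+\epsilon+\epsilon\chi(z)}\,e_je_j^*,\qquad \chi(z)=\tau z^{-2M}\Sigma_{jj}(z)-2 .$$

The function $\chi$ is bounded and continuous on $|z|\ge1$, with $\chi(1)=0$. For small $\epsilon$ we therefore have

$$|\epsilon\chi(z)|\le\tfrac12|z-1+\epsilon|\qquad(|z|\ge1).$$

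Near $z=1$ this follows from $|z-1+\epsilon|\ge\epsilon$, and elsewhere from boundedness. Hence $T$ is analytic in $|z|>1$ and $\|T\|_2^2=O(\epsilon)$. The algorithm is MS stable for small $\epsilon$.

*A small stable filter in an unstable algorithm.* Put $z_0=1+\epsilon$. For small $\epsilon$, the matrix $\Sigma(z_0)$ has an eigenvalue $s_0$ bounded away from zero. Take the scalar filter

$$H=\frac{\tau\epsilon z^{-2M}}{z-1+\epsilon},\qquad \tau=-2z_0^{2M}/s_0 .$$

Then $I+H(z_0)\Sigma(z_0)$ has a nonzero left null vector $a_0^*$. Let $a$ be the impulse $a_0$ at time zero, and let $b=0$. By (9),

$$(I+H\Sigma)Ew=(1+G)a .$$

If the algorithm were MS stable, $w=x+G(Zx+x)$ would have finite energy, and this identity could be evaluated at $z_0$. Multiplying by $a_0^*$ would give $0=(1+G(z_0))\|a_0\|^2$, a contradiction.

Finally, $L$ is stable and $\|L\|_2\le2g+2\|H\|_2$, with $\|H\|_2^2=O(\epsilon)$. Taking $g$ small and then $\epsilon$ small proves $\gamma_\infty=0$. ∎

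## APPENDIX D
## PROOF OF THEOREM 2

Condition (11) gives $M\|L\|_2^2\le c$ and $M[L]\le\sqrt c$. For small $c$, (10) and Lemma 1 give $M\Theta(G)\le1/2$, so Lemma 4 proves stability. The lower bound in (12) follows. The upper bound uses two constructions.

*Long latency.* Take $L=\ell q^{-n}$ with $n=\max(d,M)$ and $\ell^2=1/(M+\kappa-2)\le1$. Its free response obeys $x_{t+n}=-\ell Z_tx_t$.

The matrices $Z_0,Z_n,Z_{2n},\dots$ are independent, and $EZ_t^2=(M+\kappa-2)I$. Hence $E\|x_{jn}\|^2$ is constant in $j$, and $\gamma_B\le2/M$. This proves (12) when $d>M/(2C_3)$, where $C_3=4e^{12}$.

*Short latency.* For $d\le M/(2C_3)$, take

$$G=-\frac{C_3}M\sum_{k=d}^{2d-1}q^{-k},\qquad L=\frac G{1+G}.$$

Then $\|G\|_1\le1/2$. So $L$ is stable, $\|L\|_\infty\le1$, and $\|L\|_2^2\le4C_3^2d/M^2$. Let $a=b$ be the impulse $e_0$. By (7), coordinate $0$ of $x_t$ is a polynomial $R_t$ with nonnegative coefficients in the symbols $u_{1-M},\dots,u_t$ and their conjugates.

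Put $m=1/(2\sqrt d)$ and define the real test function

$$f(u)=1+\sum_{j\ge1}m^j\,\frac{u^j+\bar u^j}{\|u^j\|_{L^2}} .$$

We have $\|f-1\|_{L^2}\le4m$. Since $Eu=0$, also $E(f-1)\le4m^2$. Thus $Ef^2\le1+24m^2$. Moreover,

$$E[f(u)u^j\bar u^k]\ge m^{|j-k|}\ge m^{j+k}.$$

To see this, note that every term of $f$ contributes a nonnegative amount, and keep the one that balances the powers of $u$ and $\bar u$. Then use that $E|u|^{2j}$ is at least one and nondecreasing in $j$.

Let $R_t(m)$ be the value of $R_t$ when every variable equals $m$. Independence and the Cauchy–Schwarz inequality give

$$R_t(m)\le E\Big[R_t\prod_{s=1-M}^tf(u_s)\Big]\le e^{12m^2(t+M)}\|R_t\|_{L^2}.$$

If the algorithm were MS stable, $\sum_tR_t(m)z^{-t}$ would converge at $z=e^{24m^2}=e^{6/d}$. But this series equals

$$1+\frac1M\sum_{n\ge1}\big(-Mm^2G(z)\big)^n ,$$

and at that point $-Mm^2G(z)\ge C_3e^{-12}/4=1$. This is a contradiction. ∎

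## APPENDIX E
## PROOF OF THEOREM 3

*Lower bound.* Fix $\vartheta'<\vartheta<1$, and suppose that $M^2V_d\|L\|_2^2\le\vartheta'^2$. Then $M\|L\|_2^2=O(1/M)$. For large $M$, (10) and Lemma 1 give $M\Theta(G)\le\vartheta$, so Lemma 4 gives stability. Letting $\vartheta'\to1$ proves $\liminf M^2\gamma_B\ge1/V_d$.

*Upper bound.* Fix $N$ and $Q$ with $V:=\sum_{k\ge d}|\rho_k|^2e^{-k\beta}>0$. Averaging $Q$ with its image under a global sign change preserves $\rho_k$ and does not increase $\beta$. We may therefore assume that $Q$ is symmetric. For $\epsilon>0$, set

$$g_k=-\frac{1+\epsilon}{MV}\,\bar\rho_ke^{-k\beta/2}\quad(d\le k<N),\qquad L=\frac G{1+G}.$$

For large $M$, this filter is stable with $\|L\|_\infty\le1$, and $M^2\|L\|_2^2\to(1+\epsilon)^2/V$. It suffices to show that the algorithm is not MS stable for large $M$.

Let $a=b$ be the impulse $e_i$, with response $x^{(i)}$. By (7), $\varphi_t^*x_t^{(i)}=\bar u_{-i}R_t$, where $R_t=0$ for $t<0$, $R_0=1$, and

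$$R_t=-\sum_kg_k\,\varphi_t^*\varphi_{t-k}\,R_{t-k}\qquad(t\ge1).\tag{E.1}$$

If $\varphi_t^*\varphi_{t-k}$ were exactly $M\rho_k$, the coefficients of (E.1) would be $c_k=-Mg_k\rho_k\ge0$. These do not depend on $M$, and $\sum c_ke^{-k\beta/2}=1+\epsilon$. So $1/(1-\sum c_kz^{-k})$ has a real pole $z_0>e^{\beta/2}$.

This growth survives small time-varying perturbations. Choose $z_1\in(e^{\beta/2},z_0)$ different from the moduli of the eigenvalues of the companion matrix. Split the state as $s^++s^-$, according to eigenvalues outside and inside the circle of radius $z_1$. The initial state has $s^+\ne0$.

Choose norms in which the companion matrix expands $s^+$ by at least $z_1+\tau$, for some $\tau>0$, and expands $s^-$ by at most $z_1$. Scale them so that initially $\|s^+\|\ge\|s^-\|$. Perturbations of size at most $\tau/2$ in the maximum of these norms preserve that inequality, and still expand $s^+$ by at least $z_1$.

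Hence there is $\epsilon'>0$, which we also choose so that $z_1^2>e^{\beta+\epsilon'}$ and $3\epsilon'<\rho_0$, such that

$$\big|\varphi_s^*\varphi_{s-k}/M-\rho_k\big|\le3\epsilon'\qquad(0\le s\le t,\ 0\le k<N)\tag{E.2}$$

implies $\max_{t-N<s\le t}|R_s|\ge c'z_1^t$ for a constant $c'>0$.

It remains to bound the probability of (E.2). Let $n$ be a multiple of $N$. Call a segment of $n$ symbols *good* if

- $|r_k/n-\rho_k|\le\epsilon'$ for $0\le k<N$, and
- its first $N$ and last $N$ symbols have total energy at most $\epsilon'n$.

Under independent blocks with law $Q$, products that cross block boundaries have zero mean. By the ergodic theorem, a segment is good with probability $p_n\to1$.

If $p_n'$ is the true probability of being good, (A.3) gives $p_n\log(1/p_n')\le n\beta+\log2$. We can therefore fix $n$ with $p_n'\ge e^{-n(\beta+\epsilon')}$.

Partition time into segments of length $n$, and suppose that all segments meeting $(-M-N,t]$ are good. This event has probability at least $c_Me^{-(\beta+\epsilon')t}$, for some $c_M>0$. In $\varphi_s^*\varphi_{s-k}$, each complete segment together with its junction contributes an error of at most $2\epsilon'n$. The two ends of the window contribute $O(n)$. Thus (E.2) holds once $M$ is large.

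On this event, the case $k=0$ of (E.2) bounds $\|\varphi_0\|/\|\varphi_s\|$ from below. Also $\sum_i\|x_s^{(i)}\|^2\ge|R_s|^2\|\varphi_0\|^2/\|\varphi_s\|^2$. Therefore

$$\sum_{i=0}^{M-1}\ \sum_{t-N<s\le t}E\|x_s^{(i)}\|^2\ge c_M'\big(z_1^2e^{-\beta-\epsilon'}\big)^t\to\infty .$$

The algorithm is not MS stable. Letting $\epsilon\to0$ and $V\to V_d$ completes the proof. ∎
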